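# Removing the Trusted Curator from Differentially Private Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A private controller can be built in two ways. A trusted curator can store the whole state trajectory and randomize its decisions, or a sensor can randomize each state as it occurs and report to an untrusted controller. For databases, the gap between these two models grows with the number of records. We show that it does not grow with the horizon for a finite Markov decision process with known transition probabilities. Every controller that is purely $\epsilon$-differentially private under one-letter changes of the state word can be replaced by a locally private sensor and an untrusted controller. The replacement reproduces exactly, at every time, the joint law of the current state and all actions so far. The required local privacy level is bounded in terms of $\epsilon$ and the number $N$ of states alone. We determine its worst-case value up to universal constants for $\epsilon\ge(\log_2N)^{-1/2}$, and up to a factor $O(\sqrt{\ln(e/\epsilon)})$ for smaller $\epsilon$. It is $\Theta(\sqrt{\log N})$ for fixed $\epsilon$, it is $\Theta(\sqrt\epsilon)$ for fixed $N$ as $\epsilon\to0$, and it tends to zero exactly when $\epsilon\sqrt{\log N}$ does. The constructions are not claimed to be computationally efficient.

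## 1 Introduction

A control system that acts on personal data can disclose that data through its decisions. Differential privacy [2] limits such disclosure, and it has been applied to filtering [3] and linear-quadratic control [4]. Chen, Leahy, Jones and Hale [1] brought it to symbolic systems, whose trajectories are words over a finite alphabet.

The online problems in [1] allow a mechanism to remember every past sensitive symbol. The online mechanisms given there do not use this freedom: each output is drawn using only the current symbol and earlier outputs. For Markov decision processes (MDPs), the authors propose to privatize the states in the same way and then control the resulting partially observed system. This architecture is attractive because no one has to store the raw trajectory. It leaves open how much is lost in comparison with the best private controller of any kind.

This is a comparison between the *central* and *local* models of privacy [5, 6], which are far apart for databases. At a constant privacy level, a curator can count $n$ bits with error $O(1)$, while local protocols incur error $\Omega(\sqrt n)$ [7]. For learning parities the gap is exponential [5]. One might therefore expect a gap that grows with the horizon, especially in closed loop, where one wrong action can change the entire future.

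The first contribution of this paper is that, for a known MDP with $N$ states, every $\epsilon$-private controller has an exact local replacement at level $O(\lambda)$, where $L=\log_2N$ and $\lambda=\lambda(\epsilon,L)$ is given below.

| Range of $\epsilon$ | $(0,L^{-3}]$ | $[L^{-3},L^{-1/2}]$ | $[L^{-1/2},1]$ | $[1,L]$ | $[L,\infty)$ |
|---|---|---|---|---|---|
| $\lambda(\epsilon,L)$ | $\sqrt{\epsilon L}$ | $(\epsilon^2L)^{1/5}$ | $\epsilon\sqrt L$ | $\sqrt{\epsilon L}$ | $\epsilon$ |

"Exact" means that the joint law of the current state and the actions so far is unchanged at every time. Expected rewards and hard constraints on the actions are therefore preserved. No mixing assumption is made, and the level does not depend on the horizon or the number of actions.

The second contribution is that every exponent in this table is optimal. We prove matching lower bounds up to constants in the last three ranges, and up to a factor $O(\sqrt{\ln(e/\epsilon)})$ in the first two. The third contribution concerns systems with a public initial state whose reachable sets grow polynomially, such as road grids. For these, the level does not depend on $N$ at all.

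Later work on symbolic privacy applied the online mechanism of [1] to multiagent planning [8] and developed new offline [9] and online [10] mechanisms. Those papers analyze particular mechanisms, whereas we compare the two architectures as a whole. The closest conversion theorem we know is due to Amin, Joseph and Mao [11], who show that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. There the algorithm's memory is already assumed to be private. Here it is unrestricted, and the conversion relies on the Markov property.

Several of our tools have precedents:

- Lemma 1 adapts the reduction to current-state encoders of Witsenhausen [12] and Walrand and Varaiya [13].
- Joseph, Mao and Roth [14] relate local privacy to noisy communication.
- Backtracking on a tree comes from interactive coding [15], and exponential tails for the age of an error come from anytime coding for control [16].
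- Rejection sampling is a known way to compress local randomizers [17].
- The lower bounds use variants of the index problem [18] and of almost $k$-wise independence [19].

Section 2 gives preliminaries and Section 3 states the problems. Section 4 constructs the local controllers, Section 5 gives the lower bounds, Section 6 presents applications, and Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $x_{1:t}=x_1\cdots x_t$, $d$ for the Hamming distance, and $\varphi(u)=\sqrt u+u$. The constants $c,C>0$ and those in $O(\cdot)$ are universal unless indicated otherwise. Two nonnegative quantities are *within* $e^b$ of each other if each is at most $e^b$ times the other. For probability laws, this is meant pointwise. Entropy is measured in nats.

## 2 Preliminaries on Markov Decision Processes

An MDP has a finite state set $S$, a finite action set, a horizon $n$, a public initial state $x_0=s_0$, and known transition probabilities $P_t(x_t\mid x_{t-1},a_{t-1})$. These may depend on $t$, and $a_0$ is a dummy action. In particular, $X_1$ can have any law. For an action word $a$, put $P_a(x)=\prod_tP_t(x_t\mid x_{t-1},a_{t-1})$.

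A kernel $W(o_{1:n}\mid x)$ is *causal* if the marginal of $o_{1:t}$ depends on $x$ only through $x_{1:t}$. If $o_{1:t}$ determines $a_t$, then running $W$ in closed loop gives the joint law
$$P_a(x)\,W(o\mid x).\tag{1}$$
Thus a closed-loop law can be identified by computing the output law for each fixed input word.

Let $V_m\ge2$ bound the number of states that can be reached within $m$ steps from any one state, starting at any one time, when the actions are chosen freely. If $|S|\le N$ and $N\ge2$, one may take $V_m=N$.

## 3 Privacy Background and Problem Statements

### 3.1 Central and Local Controllers

**Definition 1 (Private controller).** An *$\epsilon$-private controller* is a causal kernel $F(a_{1:n}\mid x)$, defined for all $x\in S^n$, such that $F(a\mid x)\le e^\epsilon F(a\mid x')$ whenever $d(x,x')=1$.

This is word differential privacy [1] with adjacency parameter one. Summing over later actions and iterating gives
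$$F(a_{1:t}\mid x)\le e^{\epsilon\, d(x_{1:t},x'_{1:t})}F(a_{1:t}\mid x').\tag{2}$$

**Definition 2 (Local controller).** In a *$\delta$-local controller*, a sensor emits at time $t$ a message $Z_t\sim Q_t(\cdot\mid X_t,Z_{1:t-1})$ from a finite set, where
$$Q_t(z\mid s,h)\le e^\delta Q_t(z\mid s',h)\qquad\text{for all }z,s,s',h.$$
The action $A_t$ is a function of $Z_{1:t}$.

The sensor stores no sensitive data. The whole message word is $\delta$-differentially private, even if the transition model is wrong.

**Definition 3 (Simulation).** One controller *simulates* another on a given MDP if $(X_t,A_{1:t})$ has the same law under both, for every $t\le n$.

Simulation preserves $\mathbb E\sum_tr_t(X_t,A_{1:t})$ for all rewards $r_t$ simultaneously. The joint law with the entire past trajectory cannot be preserved at a level independent of the horizon, because that would include counting independent bits.

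### 3.2 Problem Statements

Let $\Lambda(\epsilon,N)$ be the infimum of the levels $\delta$ such that every $\epsilon$-private controller, on every MDP with at most $N$ states, is simulated by a $\delta$-local controller. The horizon and the action set are unrestricted, so it is not evident that $\Lambda$ is finite.

**Problem 1.** Given an MDP and an $\epsilon$-private controller, construct a local controller that simulates it at a level independent of the horizon.

**Problem 2.** Determine the order of $\Lambda(\epsilon,N)$.

## 4 Local Simulation of a Private Controller

### 4.1 Protocols

It is convenient to give the sensor memory at first. In a *protocol*, a sender who knows $x_{1:t}$ and has private coins appends a message to a public transcript at time $t$. A receiver computes $a_t$ from the transcript. The protocol has *level* $\delta$ if, for each transcript, the laws of the next message under any two possible values of the sender's private information are within $e^\delta$ of each other. Public coins have level zero, and the levels of messages sent in the same step add.

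**Lemma 1.** *Every protocol of level $\delta$ is simulated by a $\delta$-local controller.*

**Lemma 2.**

*(a) One of $M\ge2$ messages can be sent in $\ell$ steps at level $O(\varphi(\ln(M/\zeta)/\ell))$, for any $\zeta\in(0,1/2]$. The decoded value is the intended one with probability $1-\zeta'$ and is uniformly random otherwise, where $\zeta'\le\zeta$ depends only on $M,\zeta,\ell$.*

*(b) If the sender knows a law $p'$ within $e^b$ of a public law $p$, it can deliver an exact sample of $p'$ in $\ell$ steps at level $O(\varphi((b+1)/\ell))$.*

*(c) For $\ell\le m$, the sender can deliver a random sign with any mean of absolute value at most $\frac15\sqrt{\ell/m}$, in $\ell$ steps at level $O(m^{-1/2})$.*

*(d) Let $Y^+,Y^-$ be independent with law $p$, and let $f$ have $p$-mean zero and $|f|\le1/2$. If a sign $\sigma$ has conditional mean $f(Y^+)-f(Y^-)$, then $Y^\sigma$ has law $(1+f)p$.*

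*Proof:* See Appendix A. ∎

### 4.2 The Checkpoint Mechanism

The sender cannot transmit the whole trajectory, so it transmits every $m$-th state. The gaps are filled with public random paths. The receiver's record will sometimes be wrong without its knowing. We bias its behavior when the record is right so that these errors cancel exactly.

Fix an $\epsilon$-private controller $F$ and an integer $m\ge1$, and put $\alpha=\epsilon m$. Add idle steps so that $m$ divides $n$. *Block* $j$ consists of the times in $((j-1)m,jm]$, and its *checkpoint* is $s_j=x_{jm}$. The sequences $(s_1,\dots,s_i)$, $i\ge0$, in which each entry is reachable from the preceding one form a rooted tree with at most $V_m$ children per node. Write $\operatorname{dist}$ for distance in this tree, and let
$$\gamma_j=(s_1,\dots,s_{j-3}),$$
which is the root when $j\le3$.

Given the actions, let $\beta_j(\cdot\mid s,s')$ be the law under $P_a$ of block $j$ when it starts from $s_{j-1}=s$ and is conditioned on $s_j=s'$. If this is impossible, use any fixed law. A *table* $R_j$ consists of independent words $R_j(s,s')\sim\beta_j(\cdot\mid s,s')$, one for each pair of states. Its law is denoted $\pi_j$. A node $g=(g_1,\dots,g_i)$ then defines the word
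$$v(g)=R_1(s_0,g_1)\,R_2(g_1,g_2)\cdots R_i(g_{i-1},g_i)\,s_0s_0\cdots\ \in S^n.$$

The output $o^j$ of block $j$ consists of its $m$ actions, with the table $R_{j-2}$ attached to the last one. Let $w_j$ be $x$ with its first $j-3$ blocks replaced by those of $v(\gamma_j)$. Let $w_j[y]$ be $w_j$ with block $j-2$ replaced by $y$. With $F_j(w)=F(a_{1:jm}\mid w)$ and $F_0=1$, define
$$K_j(o^j\mid x)=\frac{F_j(w_j)}{F_{j-1}(w_j)}\cdot\frac{\pi_{j-2}(R_{j-2})\,F_j\big(w_j[R_{j-2}(s_{j-3},s_{j-2})]\big)}{\sum_y\beta_{j-2}(y\mid s_{j-3},s_{j-2})\,F_j(w_j[y])},\tag{3}$$
$$B_j^g(o^j)=\frac{F_j(v(g))}{F_{j-1}(v(g))}\,\pi_{j-2}(R_{j-2}).\tag{4}$$
Here $g$ has depth at most $\max\{j-3,0\}$. For $j\le2$ there is no table, and the second factors are omitted.

The kernel $K_j$ runs $F$ on a word whose old part has been resampled. The kernel $B_j^g$ uses public information only. Dependence on earlier outputs is suppressed throughout. By (2), these kernels have a common support, and we consider only outputs in it.

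**Mechanism 1 (Checkpoint mechanism).** Put $\eta=\min\{\alpha,1/2\}$ and $\zeta=\frac14\eta e^{-36\alpha-3}$. Each block has a public label $r_j=(g_j,\theta_j)$, consisting of a node and a bit.

1. The nodes $g_1,g_2,g_3$ are the root. For $j\ge3$, the sender finds the node reached by taking two steps from $g_j$ toward $\gamma_{j+1}$, stopping on arrival. It sends this node during block $j-1$, using Lemma 2(a) with parameter $\zeta$. The possible messages are the nodes of depth at most $j-2$ within distance two of $g_j$. The decoded node is $g_{j+1}$.
2. In the *dense* version, every $\theta_j$ equals $1$. The *sparse* version requires $\alpha\le1/100$ and draws the bits publicly in advance: $\theta_1$ is fair, a $1$ is followed by $0$, and a $0$ is followed by a fair bit.
3. Let $q_j$ be the conditional law of $r_j$ given the earlier outputs, for the fixed input $x$, and put $p_j=q_j(\gamma_j,1)$. Draw $o^j$ from $T_j^{r_j}$, where $T_j^{(g,\theta)}=B_j^g$ for $(g,\theta)\ne(\gamma_j,1)$ and
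$$T_j^{(\gamma_j,1)}=\frac1{p_j}\Big(K_j-\sum_{(g,\theta)\ne(\gamma_j,1)}q_j(g,\theta)B_j^g\Big).\tag{5}$$

The label $r_j$ is available at the start of block $j-1$. Sending the labels requires level $O(\delta_m)$, where
$$\delta_m=\varphi\Big(\frac{\ln V_m+\alpha+|\ln\alpha|}{m}\Big).$$
The kernels of block $j$ are defined for every word $x$ whose $\gamma_j$ is a node, even if later letters of $x$ are infeasible.

**Theorem 1.** *In both versions of Mechanism 1, each $T_j^r$ is a causal probability kernel, and the following hold.*

*(a) The mechanism simulates $F$.*

*(b) $T_j^{(g,\theta)}$ is within $e^{60\alpha}$ of $B_j^g$.*

*(c) Changing one letter of $x$ in block $j-1$ or $j$ changes $T_j^r$ by a factor of at most $e^{400\epsilon}$.*

*Proof:* See Appendix B. ∎

### 4.3 Producing the Outputs

It remains to carry out step 3 at a low level. We give three methods. The first sends each output directly. The second sends in advance a plan with two branches and later selects a branch with one noisy sign. The third separates the influence of the input by time scale and serves one scale at a time. Put $\alpha_0=10^{-7}$; we have not optimized constants.

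**Theorem 2.** *For every $m\ge1$, with $\alpha=\epsilon m$, the controller $F$ is simulated by local controllers at each of the following levels:*

*(a) $O(\alpha+\delta_m)$;*

*(b) $O\big(\epsilon\ell+\varphi((\alpha+1)/\ell)+\delta_m\big)$, if $\ell$ divides $m$ and $\epsilon\ell\le\alpha_0$;*

*(c) $O(\delta_m)$, if $m$ is a power of two and $\alpha\le\alpha_0$.*

*Proof:* See Appendix C. ∎

**Theorem 3 (Solution to Problem 1).** *For all $\epsilon>0$ and $N\ge2$,*
$$\Lambda(\epsilon,N)\le C\,\lambda(\epsilon,\log_2N).$$

*Proof:* See Appendix D. ∎

## 5 Lower Bounds

**Theorem 4 (Solution to Problem 2, up to a logarithmic factor for small $\epsilon$).** *Let $N\ge2$ and $L=\log_2N$.*

*(a) If $\epsilon\ge L^{-1/2}$, then $\Lambda(\epsilon,N)\ge c\,\lambda(\epsilon,L)$.*

*(b) If $\epsilon\le L^{-1/2}$, then*
$$\Lambda(\epsilon,N)\ge c\max\Big\{\sqrt\epsilon\,L^{1/4},\ \frac{\lambda(\epsilon,L)}{\sqrt{\ln(e/\epsilon)}}\Big\}.$$

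*Both bounds hold already for uncontrolled, time-inhomogeneous Markov chains.*

*Proof:* See Appendix E. ∎

**Remark 1.** In both hard examples, the curator's advantage is that it can decide late which question to ask about old data. A local sensor must either answer many questions in advance or answer one very quickly. In the first example the question is chosen by the chain. In the second it is chosen by the controller's earlier actions, so that example uses the presence of the whole action word in Definition 3.

**Remark 2.** Put $\rho=\epsilon\sqrt L$. Theorems 3 and 4 give $c\rho^{1/2}\le\Lambda\le C\rho^{2/5}$ for $\rho\le1$, and $\Lambda\ge c$ for $\rho\ge1$. Hence $\Lambda\to0$ if and only if $\rho\to0$.

## 6 Applications to Symbolic Systems

An online release mechanism is a controller whose actions are states and do not affect the chain.

**Corollary 1 (Online release).** *Consider any online $\epsilon$-private mechanism that outputs only feasible words of a known $N$-state Markov chain. There is an $O(\lambda(\epsilon,\log_2N))$-local mechanism that outputs only feasible words, on every input. When the input is drawn from the chain, it has the same output law and the same expected Hamming error.*

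*Proof:* Theorem 3 gives the last sentence and almost sure feasibility. A local mechanism has the same set of possible transcripts on every input. ∎

**Corollary 2 (Polynomial growth).** *Suppose that $V_m\le(m+1)^D$ for all $m$. Then every $\epsilon$-private controller is simulated at local level $O_D\big(\epsilon+\sqrt{\epsilon\ln(e+1/\epsilon)}\big)$.*

*Proof:* For $\epsilon\ge\alpha_0/2$, use Theorem 2(a) with $m=1$. Otherwise use Theorem 2(c) with $\alpha\in(\alpha_0/2,\alpha_0]$. ∎

This covers a vehicle that starts from a public position on a square road grid of any size.

Our sensors adapt to the transcript. The fixed randomized response sensor of [1, Mechanism 2] also suffices, at a higher level.

**Corollary 3 (One fixed sensor).** *Let $|S|=N$ and $\delta=C\lambda(\epsilon,\log_2N)$. Every $\epsilon$-private controller is simulated by a policy that observes the states only through independent $N$-ary randomized responses at level $\ln(1+N(e^\delta-1))$.*

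*Proof:* This sensor reports a uniform state with probability $e^{-\delta}$ and the true state otherwise. Take $Q_t$ from Theorem 3, and let $\bar Q_t(\cdot\mid h)$ be its average over the state. On observing $y$, draw $Z_t$ from
$$\frac{Q_t(\cdot\mid y,h)-e^{-\delta}\bar Q_t(\cdot\mid h)}{1-e^{-\delta}}.$$
This is a probability law by Definition 2. Averaging over $y$ gives $Q_t(\cdot\mid X_t,h)$. ∎

Thus, for fixed $N$ and small $\epsilon$, a partially observed MDP of the kind proposed in [1], at level $O_N(\sqrt\epsilon)$, has optimal value at least that of every $\epsilon$-private controller.

## 7 Conclusion

For known finite MDPs, a trusted curator can be removed with no loss in expected reward and at a privacy cost independent of the horizon. We determined this cost up to constants for $\epsilon\ge(\log_2N)^{-1/2}$, and up to $O(\sqrt{\ln(e/\epsilon)})$ otherwise. Closing that last factor remains open. So do efficient computation of the sensors, unknown transition probabilities, and approximate differential privacy.

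## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Run the protocol in closed loop and set
$$Q_t(z\mid s,h)=\mathbb P[Z_t=z\mid X_t=s,\ Z_{1:t-1}=h].$$
For fixed $h$, these are mixtures of laws that are pairwise within $e^\delta$, so they are also pairwise within $e^\delta$. If $(s,h)$ has probability zero, copy the law of a state that is possible given $h$. If $h$ itself has probability zero, use one fixed law.

In both systems, $X_{t+1}$ has law $P_{t+1}(\cdot\mid X_t,A_t)$ given $(X_t,Z_{1:t})$. Induction on $t$ shows that $(X_t,Z_{1:t})$ has the same law in both. ∎

**Lemma 2(a).** We use random coding [20]. Draw independent uniform codewords publicly, send the chosen one through a memoryless channel $W$, and decode by maximum likelihood with uniform tie-breaking. By Markov's inequality for the square root of the likelihood ratio, a given wrong codeword is at least as likely as the true one with probability at most $z^\ell$, where
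$$z=\sum_y\Big(\operatorname{avg}_x\sqrt{W(y\mid x)}\Big)^2.$$
Put $u=\ln(2M/\zeta)/\ell$.

- If $u\le1/16$, use a binary channel that is correct with probability $\frac12+\sqrt u$. Its level is $O(\sqrt u)$, and $z=(1+\sqrt{1-4u})/2\le e^{-u}$.
- Otherwise use $q$-ary randomized response with $q=\lceil4e^u\rceil$ and likelihood ratio $q^2$. Its level is $O(u)$, and $z=(2q-1)^2/(q(q^2+q-1))\le4/q\le e^{-u}$.

The error probability is at most $\zeta/2$. By symmetry, all wrong values are equally likely, which gives the stated form.

**(b).** Put $D=2e^b$ and $M=1+\lceil D(b+\ln4)\rceil$. Take $\zeta=e^{-b}/4$ in (a), and let
$$\kappa=1-(1-\zeta')\big(1-(1-1/D)^{M-1}\big)\le e^{-b}/2.$$
Then $\tilde p=(p'-\kappa p)/(1-\kappa)$ is a probability law with $\tilde p\le Dp$.

Draw $Y_1,\dots,Y_M$ publicly and independently from $p$. The sender accepts each $i<M$ with probability $\tilde p(Y_i)/(Dp(Y_i))$. It sends the first accepted index, or $M$ if there is none. The receiver outputs the sample at the decoded index. An accepted sample has law $\tilde p$, while $Y_M$ and a uniformly indexed sample both have law $p$. The output law is therefore $(1-\kappa)\tilde p+\kappa p=p'$.

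**(c).** Let $2r+1\ge\ell/2$ be the largest odd integer not exceeding $\ell$. Send $2r+1$ independent signs of mean $y$, where $|y|\le1/(2\sqrt m)$, and take their majority. Its mean is an odd function of $y$ with derivative
$$(2r+1)\binom{2r}r4^{-r}(1-y^2)^r\ge\frac78\cdot\frac{2r+1}{\sqrt{4r+1}}\ge\frac7{16}\sqrt\ell .$$
So every required mean is attained.

**(d).** Each of the events $\{\sigma=+,\,Y^+=y\}$ and $\{\sigma=-,\,Y^-=y\}$ has probability $p(y)(1+f(y))/2$. ∎

## Appendix B. Proof of Theorem 1

**Step 1: the kernels $K_j$ simulate $F$.** Run them in closed loop. We claim that, for $t$ in block $j$, the pair $((w_j)_{1:t},A_{1:t})$ has the law that $(X_{1:t},A_{1:t})$ has under $F$.

Inside a block, the two pairs evolve by the same rule, because the last letter of the hybrid word is the true state. At the end of block $j$, the word $w_{j+1}$ is obtained by replacing block $j-2$ with $R_{j-2}(s_{j-3},s_{j-2})$. By (3), given the whole past, this entry has law proportional to
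$$\beta_{j-2}(y\mid s_{j-3},s_{j-2})\,F_j(w_j[y]).$$
Under $P_a(w)F(a\mid w)$, this is the conditional law of block $j-2$ given the actions, the other blocks up to $j$, and $s_{j-2}$. Resampling from a conditional law preserves the joint law. The claim follows, and with it the simulation.

**Step 2: ratio bounds.** The words $w_j$ and $v(\gamma_j)$ differ in at most $3m$ of the first $jm$ letters, and in at most $2m$ of the first $(j-1)m$ letters. The second factor of (3) is within $e^\alpha$ of $\pi_{j-2}$. So (2) gives
$$e^{-6\alpha}\le K_j/B_j^{\gamma_j}\le e^{6\alpha}.\tag{6}$$
Adjacent nodes define words that differ in one block. Hence $F_i(v(g))\le e^{\alpha\operatorname{dist}(g,g')}F_i(v(g'))$, and
$$B_j^g/K_j\le e^{8\alpha\operatorname{dist}(g,\gamma_j)}\qquad(g\ne\gamma_j).\tag{7}$$
A letter in block $j-1$ or $j$ does not affect $s_1,\dots,s_{j-2}$. Changing it therefore changes $K_j$ by a factor of at most $e^{4\epsilon}$.

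**Step 3: an invariant.** Put $\nu=9\alpha+1$ and $q_j(g)=\sum_\theta q_j(g,\theta)$, and define
$$\Psi_j=\sum_{g\ne\gamma_j}q_j(g)\,e^{\nu\operatorname{dist}(g,\gamma_j)}\,\frac{F_{j-1}(v(\gamma_j))}{F_{j-1}(v(g))}.$$
We prove by induction that $\Psi_j\le\eta$ for every input and every output history. In the sparse version we also prove that $p_j\ge1/5$ and $q_j(\theta=0)\ge1/2$. These statements hold for $j=1$. Assume them for $j$. Step 2 gives
$$\sum_{g\ne\gamma_j}q_j(g)\max\{1,B_j^g/K_j\}\le\Psi_j\le\eta.\tag{8}$$

Write $T=T_j^{(\gamma_j,1)}$ and $B=B_j^{\gamma_j}$. In the dense version, (5) and (8) give $1-\eta\le T/K_j\le(1-\eta)^{-1}$, so $T$ is within $e^{8\alpha}$ of $B$. In the sparse version, $\eta=\alpha\le1/100$, and
$$\frac{|T-B|}{K_j}=\frac1{p_j}\Big|1-q_j(\gamma_j)\frac B{K_j}-\sum_{g\ne\gamma_j}q_j(g)\frac{B_j^g}{K_j}\Big|\le5(7\alpha+\alpha).$$
Thus $|T/B-1|\le43\alpha$. In both versions $T$ is positive, (b) holds, and
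$$W_j:=\sum_{(g,\theta)\ne(\gamma_j,1)}q_j(g,\theta)\frac{B_j^g}{K_j}=1-\frac{p_jT}{K_j}\le\frac9{10}.\tag{9}$$
The kernel $T$ is an affine combination of causal kernels, with coefficients determined before block $j$. It is therefore a causal probability kernel.

By (5), $\sum_rq_j(r)T_j^r=K_j$. After $o^j$ is observed, the law of $r_j$ becomes $q_j^+(r)=q_j(r)T_j^r/K_j$. Put
$$u(g)=q_j^+(g)\,e^{\nu\operatorname{dist}(g,\gamma_j)}\,\frac{F_j(v(\gamma_j))}{F_j(v(g))}.$$
For $g\ne\gamma_j$, formula (4) shows that $u(g)$ equals the corresponding term of $\Psi_j$ multiplied by $B/K_j$. This cancellation is the reason for the likelihood ratio in $\Psi_j$. It gives
$$\sum_{g\ne\gamma_j}u(g)\le e^{6\alpha}\eta,\qquad u(\gamma_j)\le1.$$

Next, the receiver's node moves by at most two and the target moves by at most one. This changes the likelihood ratio by at most $e^{3\alpha}$. If decoding is correct, then either the new target is reached or the distance falls by at least one. Otherwise, which has probability at most $\zeta$, the distance rises by at most three. Therefore
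$$\Psi_{j+1}\le e^{3\alpha-\nu}e^{6\alpha}\eta+\zeta e^{3\alpha+3\nu}(1+e^{6\alpha}\eta)\le\frac\eta e+\frac\eta2\le\eta.$$
In the sparse version, $q_{j+1}(\theta=1)=\frac12q_j^+(\theta=0)\le\frac12$, and
$$p_{j+1}\ge\tfrac12e^{-6\alpha}\big(\tfrac12-\eta\big)-\eta\ge\tfrac15 .$$
This completes the induction.

For each fixed $x$, the output law is now $\prod_jK_j$. Equation (1) and Step 1 prove (a).

**Step 4: part (c).** Change one letter in block $j-1$ or $j$. This does not affect $\gamma_j$, $q_{j-1}$, or the transition probabilities from $r_{j-1}$ to $r_j$. So only the kernel (5) needs attention.

For $r\ne(\gamma_{j-1},1)$, the mass $q_{j-1}^+(r)$ changes by at most $e^{4\epsilon}$, by Step 2. The remaining mass is $1-W_{j-1}$. On $0<W\le9/10$, the derivative of $\ln(1-W)$ with respect to $\ln W$ has absolute value at most $9$. Thus that mass changes by at most $e^{36\epsilon}$, and so does every $q_j(r)$. (For $j=1$, the law $q_1$ is constant.)

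It follows that $W_j$ changes by at most $e^{40\epsilon}$. Hence $T=K_j(1-W_j)/p_j$ changes by at most $e^{(4+360+36)\epsilon}$. ∎

## Appendix C. Proof of Theorem 2

Fix the input word and the labels, whose generation does not depend on the outputs. In each part we produce outputs with law $\prod_jT_j^{r_j}$, using $r_j$ no earlier than block $j-1$. The label messages add $O(\delta_m)$ to the level. Theorem 1(a) and Lemma 1 then finish the proof. Note that Theorem 1(b,c) also hold for prefix marginals, by summation.

### C.1 Direct outputs

Use the dense version, and send each output with its conditional law under $T_j^{r_j}$. This law is within $e^{120\alpha}$ of the corresponding conditional law under $B_j^{g_j}$, which is public. The level is at most $240\alpha$.

### C.2 Plans with two branches

Use the dense version, and divide time into periods of length $\ell$. Consider the period $J=(t_0+\ell,t_0+2\ell]$, lying in block $j$. Let $\kappa(\cdot\mid x)$ be the required conditional law of its outputs, given all earlier outputs. It is within $e^{120\alpha}$ of a public law. Changing one letter after time $t_0$ changes it by at most $e^{800\epsilon}$, since $t_0\ge(j-2)m$.

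For $0\le i\le2\ell$, let $\kappa_i$ be this law after all letters beyond time $t_0+i$ are replaced by $s_0$. Thus $\kappa_{2\ell}=\kappa(\cdot\mid x)$. Put
$$f_i=2\ell\,\frac{\kappa_i-\kappa_{i-1}}{\kappa_0},\qquad\text{so that}\quad|f_i|\le2\ell(e^{800\epsilon}-1)e^{1600\epsilon\ell}\le2000\,\epsilon\ell.$$
By causality, $f_i$ has $\kappa_0$-mean zero conditionally on the outputs before time $t_0+i$.

A *plan* is a triple $(i,o^+,o^-)$. The index $i$ is uniform on $\{1,\dots,2\ell\}$. The branches $o^\pm$ each have law $\kappa_0$, agree before time $t_0+i$, and are conditionally independent from that time on.

Suppose the receiver holds a plan when $J$ starts. At the first time in $J$ that is at least $t_0+i$, the sender emits a sign $\sigma$ with mean $f_i(o^+)-f_i(o^-)$, which it can compute by then. The receiver follows $o^\sigma$, and does not need the sign earlier. The sign has level $O(\epsilon\ell)$. By Lemma 2(d), the outputs have law
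$$\frac1{2\ell}\sum_{i=1}^{2\ell}(1+f_i)\kappa_0=\kappa_{2\ell}.$$

It remains to deliver the plan. Its law depends on the input only through $x_{1:t_0}$ and is within $e^{360\alpha}$ of a public law. It also depends on the outputs of the preceding period. At time $t_0$, these are known to be one of the two branches of that period's plan. During that period, the sender uses Lemma 2(b) to deliver an independent new plan for each branch, and the receiver keeps the applicable one. For fixed $x$, the branch taken is independent of the new plans, so the retained plan has the correct law.

This delivery has level $O(\varphi((\alpha+1)/\ell))$. The first period has $t_0=-\ell$, so its plan involves no private data and is drawn publicly.

### C.3 Dyadic scales

Use the sparse version, with $m=2^k$. Group each block having $\theta_j=1$ with its predecessor into a *window*. Windows are disjoint, and outputs outside them are drawn publicly. If $\theta_1=1$, prepend a dummy block with known letters and constant outputs. Its messages involve no private information and can be drawn as public coins at time one.

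Number the times of a window $1,\dots,2m$. Its required output law is $B(o)G(o,x)$, where $B$ is public and $G=T_j^{r_j}/B_j^{g_j}$. Put $c_0=10^{-4}$. By Theorem 1, $|G-1|\le c_0$, and changing one letter in the window changes $G$ by at most $c_0/m$.

Let $G_t=\mathbb E_B[G\mid o_{1:t}]$. It depends only on letters up to time $t$, and it equals $1$ for $t\le m$. Let $G_{\tau,t}$ be $G_t$ with all letters after time $\tau$ replaced by $s_0$. For fixed $\tau$, this is a $B$-martingale in $t$, and
$$|G_{\tau,t}-G_{\tau',t}|\le c_0|\tau-\tau'|/m.$$

*Decomposition.* Consider the dyadic intervals $J=(p\ell,(p+1)\ell]\subseteq(m,2m]$, with $\ell=1,2,4,\dots,m$. Put $\tau_J=(p-1)\ell$. If $J'$ is the dyadic parent of $J$, then $0\le\tau_J-\tau_{J'}\le2\ell$. Define $E_t^J=G_{\tau_J,t}-G_{\tau_{J'},t}$, or $E_t^J=G_{0,t}-1$ when $\ell=m$. Let
$$D_t^J=E_t^J-E_{p\ell}^J\quad(t\in J),\qquad D_t^J=0\quad(t\le p\ell).$$
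Each $D^J$ is a martingale with $|D_t^J|\le4c_0\ell/m$. It uses only letters up to time $\tau_J$, so the sender knows it $\ell$ steps before $J$ starts. Telescoping over the intervals containing $t$ gives
$$G_t-G_{t-1}=e_t+\sum_{J\ni t}(D_t^J-D_{t-1}^J).\tag{10}$$
Here $e_t=0$ for $t\le m$, and otherwise
$$e_t=(G_t-G_{t-2,t})-(G_{t-1}-G_{t-2,t-1}).$$
The $e_t$ are martingale differences with $|e_t|\le3c_0/m$.

*Protocol.* The receiver is publicly either *free* or *committed* to an interval, and it starts free. The *mass* of a status at time $t$ is its joint probability with $o_{1:t}$, divided by $B(o_{1:t})$. After step $t$, a commitment to an interval ending at $t$ is released. Let $\Phi_t$ be the mass of being free at this point. The sender can compute it, and we show below that $\frac12\le\Phi_t\le2$.

A free receiver now commits to each interval $J$ having $\tau_J=t$ with probability $w_J=\frac1{100}\sqrt{\ell/m}$, these choices being mutually exclusive. There is at most one such interval per scale, so the probabilities sum to less than $0.04$. Let $\Phi_t^+\ge0.96\,\Phi_t$ be the remaining free mass.

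- A receiver that stays free obtains $o_{t+1}$ directly from the sender, with probability $B(o_{t+1}\mid o_{1:t})(1+e_{t+1}/\Phi_t^+)$. This has level $O(1/m)$.
- A receiver that commits to $J$ draws the next $\ell$ outputs publicly from $B$, followed by two conditionally independent continuations $o^\pm$ on $J$. Let $f$ be the final value of $D^J$ divided by $w_J\Phi_t$, so that $|f|\le800c_0\sqrt{\ell/m}$. During those $\ell$ steps, the sender delivers a sign $\sigma$ with mean $f(o^+)-f(o^-)$, using Lemma 2(c). The receiver then follows $o^\sigma$. This has level $O(m^{-1/2})$.

*Verification.* By Lemma 2(d) and the martingale property, the mass committed to $J$ equals $w_J\Phi_{\tau_J}+D_t^J$ throughout the commitment. An output step changes the free mass by $e_t$. Commitments and releases preserve total mass. By (10), the total mass at time $t$ is therefore $G_t$.

In particular, $\Phi_t\le2$. At most two intervals of each scale have commitments in progress at any time, so the committed mass is at most
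$$\sum_{i=0}^k2\Big(\frac2{100}\sqrt{2^i/m}+4c_0\frac{2^i}m\Big)\le0.16+16c_0.$$
Hence $\Phi_t\ge1/2$, which justifies every step by induction on $t$. The final output law is $BG$, and the level is $O(m^{-1/2})=O(\delta_m)$. ∎

## Appendix D. Proof of Theorem 3

We use $\ln V_m\le L$ throughout. If $\epsilon\ge\alpha_0/2$, apply Theorem 2(a) with $m=\lceil\sqrt{L/\epsilon}\rceil$. The level is $O(\epsilon+\sqrt{\epsilon L})$. This is $O(\lambda)$, where for $\epsilon\le1$ we use $\lambda\ge\epsilon\sqrt L$.

Now let $\epsilon<\alpha_0/2$.

*Case $\epsilon\le L^{-3}$.* Apply Theorem 2(c) with $\alpha\in(\alpha_0/2,\alpha_0]$. The level is $O(\varphi(\epsilon L))=O(\sqrt{\epsilon L})$.

*Case $L^{-3}\le\epsilon\le L^{-1/2}$.* Here $\lambda^5=\epsilon^2L$ and $\epsilon\le\lambda^3\le1$. Apply Theorem 2(b) with $\ell=\lceil\alpha_0\lambda/(2\epsilon)\rceil$, and let $m$ be the least multiple of $\ell$ that is at least $L/\lambda^2$. Then $1\le\lambda^3/\epsilon\le\alpha\le2\lambda^3/\epsilon$. Consequently
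$$\epsilon\ell=O(\lambda),\qquad\frac{\alpha+1}\ell=O(\lambda^2),\qquad\frac{L+\alpha}m\le2\lambda^2,$$
and the level is $O(\lambda)$.

*Case $\epsilon\ge L^{-1/2}$.* Apply Theorem 2(b) with $\ell=\lceil\alpha_0/(2\epsilon)\rceil$ and $m=\ell\lceil\sqrt L\rceil$. Then $\alpha=\Theta(\sqrt L)$, and the level is $O(1+\varphi(\epsilon\sqrt L))=O(\epsilon\sqrt L)$. ∎

## Appendix E. Proof of Theorem 4

We use the exponential mechanism [21]: if changing one letter changes each score by at most one, then sampling with weights $\exp(\epsilon\cdot\text{score}/2)$ is $\epsilon$-private.

We also use two elementary bounds. If $p$ and $q$ are within $e^\delta$, then
$$\sum_z\frac{p(z)^2}{q(z)}\le1+(e^\delta-1)^2\le e^{4\delta^2}\quad(\delta\le1),\qquad \mathrm{KL}(p\|q)\le\psi:=\min\{\delta,4\delta^2\}.\tag{11}$$

First, $\Lambda\ge\epsilon$. Indeed, an $\epsilon$-private controller can guess one uniform bit in one step with probability $e^\epsilon/(1+e^\epsilon)$, while a $\delta$-local controller succeeds with probability at most $e^\delta/(1+e^\delta)$. If $\lceil\epsilon\rceil>L$, then $\epsilon>1$ and $L<2\epsilon$, so this proves the theorem. Assume from now on that $\lceil\epsilon\rceil\le L$.

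### E.1 A question chosen by the chain

Let $M=2^k$ be the largest power of two with $2^{M^2\lceil\epsilon\rceil}(2M-1)\le N$. Maximality gives $6M^2\lceil\epsilon\rceil\ge L$. Put
$$b=M\lceil\epsilon\rceil,\qquad\ell=\big\lceil16\lceil\epsilon\rceil/\epsilon\big\rceil,\qquad n=M\ell.$$
Let $U=(U_i)_{i\in\{0,1\}^k}$ be independent uniform $b$-bit strings, and let $J\in\{0,1\}^k$ be an independent uniform address. Divide time into $M$ phases of length $\ell$. The state is $X_t=(U,J_t)$, where $J_t$ is a prefix of $J$. This prefix is initially empty and gains one bit at the start of each of the last $k$ phases. There are at most $N$ states. The task is to output $U_J$ at time $n$.

*The private controller.* At time $n$, it runs two exponential mechanisms, each at level $\epsilon/2$.

The first scores an address by the number of times at which the displayed prefix agrees with it. For $1\le r\le k$, there are $2^{r-1}$ wrong addresses with score deficit $r\ell$. So it fails with probability at most $\sum_r2^{r-1}e^{-4r}<0.02$.

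The second scores a string by the number of times it is displayed at the selected address. It fails with probability at most $2^be^{-4b}<0.04$. The controller therefore succeeds with probability at least $0.94$.

*A local controller.* Let $U_{J_t}$ denote the entries whose addresses extend $J_t$, and consider the information
$$\mathcal I_t=I(U_{J_t};Z_{1:t}\mid J_t).$$
By (11), each message adds at most $\psi$.

When a prefix $j$ gains a bit, that bit is independent of $U$ and of the past. The two half-tables $U_{j0},U_{j1}$ are independent. Hence, conditionally on $J_{t-1}=j$,
$$\tfrac12I(U_{j0};Z_{1:t-1})+\tfrac12I(U_{j1};Z_{1:t-1})\le\tfrac12I(U_j;Z_{1:t-1}).$$
So each new bit at least halves the accumulated information, and
$$\mathcal I_n\le\psi\,(n2^{-k}+2\ell)=3\ell\psi.$$
By Fano's inequality, success probability at least $0.9$ requires $\mathcal I_n\ge0.9\,b\ln2-0.33\ge b/4$. Therefore
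$$\min\{\delta,4\delta^2\}\ge\frac b{12\ell}\ge\frac{\epsilon M}{204}\ge c\,\epsilon\sqrt{L/\lceil\epsilon\rceil}.$$
This proves (a) and the bound $c\sqrt\epsilon\,L^{1/4}$ in (b).

### E.2 A question chosen by the controller

Let $\sqrt\epsilon\le\delta\le1$, and put $\Gamma=\ln(24/\epsilon)$. Define
$$k=\Big\lceil\frac{100\delta^2}\epsilon\Big\rceil,\quad\ell=\Big\lceil\frac{12\delta}\epsilon\ln(2k)\Big\rceil,\quad b=\lceil20\delta^2\ell+15\Gamma\rceil,\quad n_0=\Big\lceil\frac{4b}\epsilon\Big\rceil,$$
and let $U$ be uniform on a set of size $M=3k(\ell+b)2^{kb}$.

There are functions $h_w$ from this set to $\{0,1\}^b$, indexed by $w\in\{\pm1\}^\ell$, such that
$$\mathbb P[h_{w_i}(U)=y_i\text{ for all }i\le k]\le2^{1-kb}\tag{12}$$
for all distinct $w_1,\dots,w_k$ and all $y_1,\dots,y_k$. Indeed, for random functions, the Chernoff bound shows that each condition fails with probability at most $e^{-k(\ell+b)}$, and there are at most $2^{k(\ell+b)}$ conditions.

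Let $X_t=(U,\xi_t)$ for $t\le n=n_0+\ell$, where the $\xi_t$ are independent uniform signs.

*The private controller.* In each of the last $\ell$ steps, it outputs a randomized response $W_t$ to $\xi_t$ at level $\epsilon$. Thus $\mathbb E[W_t\xi_t]=\tanh(\epsilon/2)\ge\epsilon/3$. Write $W$ for the word of these signs.

At time $n$ it also outputs $Y\in\{0,1\}^b$ by the exponential mechanism at level $\epsilon$. The score of $y$ is the number of times $t\le n_0$ at which the displayed value $u$ satisfies $h_W(u)=y$. Each letter is used by only one of these mechanisms, so the controller is $\epsilon$-private. Moreover,
$$\mathbb P[Y\ne h_W(U)]\le2^be^{-\epsilon n_0/2}\le e^{-b}\le\epsilon/24.$$

Suppose that a $\delta$-local controller simulates it. Then the correlation bound and the error bound also hold for the local controller.

*The question is unpredictable.* Condition on $(U,Z_{1:t-1})$. Let $p_\pm$ be the probability that $W_t=1$ given $\xi_t=\pm1$, and let $p$ be their mean. Local privacy bounds the conditional correlation $p_+-p_-$ by $2\delta\min\{p,1-p\}$. The binary entropy of $p$ is at least $\min\{p,1-p\}$. Thus $H(W_t\mid U,Z_{1:t-1})\ge\epsilon/(6\delta)$. With $\omega=(U,Z_{1:n_0})$, the chain rule gives
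$$H(W\mid\omega)\ge\frac{\ell\epsilon}{6\delta}.$$

Let $\pi(\omega)$ be the conditional probability that $W$ lies outside its $k$ most likely values. Then
$$H(W\mid\omega)\le\ln(2k)+\ell\,\mathbb E\pi.$$
By the choice of $\ell$, it follows that $\mathbb E\pi\ge\epsilon/12$.

*Repeating the ending.* Given $\omega$, run the last $\ell$ steps $k$ times independently, obtaining pairs $(W^i,Y^i)$. Let $\mathcal E$ be the event that the $W^i$ are distinct and that $Y^i=h_{W^i}(U)$ for all $i$. Let $f(\omega)$ be the conditional error probability. Each repetition is new and correct with probability at least $\pi(\omega)-f(\omega)$. By Jensen's inequality,
$$\mathbb P[\mathcal E]\ge\mathbb E\big[(\pi-f)_+^k\big]\ge(\epsilon/24)^k.$$

Let $\mathbb Q$ be the same experiment with the sensor fed the constant state $s_0$. Under $\mathbb Q$, all messages are independent of $U$, so (12) gives $\mathbb Q[\mathcal E]\le2^{1-kb}$.

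There are $n_0+k\ell$ messages. Given $U$ and the preceding messages, the laws of each one under $\mathbb P$ and $\mathbb Q$ are within $e^\delta$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb P[\mathcal E]^2\le e^{4\delta^2(n_0+k\ell)}\,\mathbb Q[\mathcal E].$$
Taking logarithms gives
$$kb\ln2\le(\ln2+2k\Gamma)+4\delta^2n_0+4\delta^2k\ell.$$
Each of the three terms on the right is at most $kb/5$. Since $\ln2>3/5$, this is a contradiction.

*Choice of $\delta$.* The chain has $2M$ states, and
$$\log_2(2M)=O(kb)=O\Big(\Gamma\Big(\frac{\delta^2}\epsilon+\frac{\delta^5}{\epsilon^2}\Big)\Big).$$
For $\epsilon\le L^{-1/2}$, take
$$\delta=c\min\big\{(\epsilon L/\Gamma)^{1/2},\ (\epsilon^2L/\Gamma)^{1/5}\big\}\ \ge\ c\,\lambda/\sqrt\Gamma,$$
with $c$ small enough. If $\delta\ge\sqrt\epsilon$, then $\delta\le1$ and $2M\le N$, so $\Lambda\ge\delta$. Otherwise Section E.1 already gives $\Lambda\ge c\sqrt\epsilon\ge c\delta$. This proves (b). ∎
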